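\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}

\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\XT}{\mathbb{X}_{\mathcal T}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact SOCP Relaxation of Branch Flow Models\\ on Meshed Networks with Line Shunts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order cone relaxation of optimal power flow with line shunts is known to be exact on radial networks whose injections have no lower bounds. We extend this result to meshed networks, without phase shifters, by adding an explicit list of second-order cones. The new relaxation is exact under the same hypotheses and a condition on cycles, which is vacuous for radial networks and whose threshold is sharp. On an arbitrary topology, a nearly linear number of cones gives exactness even with fixed loads and binding voltage and current limits, under a loading condition that can be checked in advance.
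\end{abstract}

\section{Introduction}

The second-order cone programming (SOCP) relaxation of optimal power flow (OPF) in the branch flow model is shown in \cite{FL} to be exact on radial networks when injections have no lower bounds. Zhou and Low \cite{ZL} extend this theorem to lines with shunts. Other conditions for radial networks are given in \cite{Low,Gan,Nick,Dai}.

On a meshed network the relaxation omits the cycle condition, which requires angle differences to sum to zero, modulo $2\pi$, around each cycle. Exactness is known if every line outside a spanning tree has a phase shifter \cite{FL}, and for direct current networks \cite{Low}. An SOCP model with explicit angles has been proposed for meshed AC networks, but \cite{LJP} shows that it is only an approximation. The semidefinite relaxation is exact on certain networks whose cycles are triangles \cite{MSL}. This does not yield an SOCP, because even the $3\times3$ semidefinite cone has no second-order cone representation \cite{Fawzi}.

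Stronger SOCP relaxations for meshed networks are developed in \cite{KDS,GF}. The closest to ours is that of Geth and Foster \cite{GF}. They apply an infinite family of cones from \cite{KKY} to triples of buses and find numerically that a few members reduce the relaxation gap. They leave open how to choose the members and give no a priori guarantee of exactness.

In this paper we select a polynomial number of these cones in advance and prove that the resulting SOCP is exact. Theorem~\ref{thm:main} contains the exactness theorem of \cite{ZL} and extends it to networks with short cycles, at any loading. Theorem~\ref{thm:fixed} removes both the restriction on topology and the absence of lower bounds, in exchange for a bound on loading. To our knowledge these are the first a priori exactness guarantees for an SOCP relaxation of meshed AC networks with lossy inductive lines and no phase shifters.

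The results are theoretical. We have not optimized the constants and make no claim about running times.

\section{Background}

\noindent\emph{Notations.}
Let $\ii:=\sqrt{-1}$. The conjugate of $a\in\mathbb C$ is $a^*$ and its argument is $\angle a\in(-\pi,\pi]$. Inequalities and the positive part $(\cdot)^+$ apply separately to all real and imaginary components.

The network is a connected simple graph $G$ with $N\ge2$ buses and $L$ lines. A sum $\sum_e$ counts each line $e=j\sim k$ once, and $\sum_{(j,k)}$ counts both directions. All cycles are simple. A \emph{circulation} is a real family $J_{jk}=-J_{kj}$ with $\sum_{k:j\sim k}J_{jk}=0$ at every bus $j$.

Line $e$ has series impedance $z_e=1/y_e$ and shunt admittances $y^m_{jk}$, $y^m_{kj}$. As in the proof in \cite{ZL}, we take $z_e\ge0$, so $\phi_e:=\angle z_e\in[0,\pi/2]$. With $\alpha_{jk}:=1+z_ey^m_{jk}$, the current entering the line at bus $j$ is $I_{jk}=y_e(\alpha_{jk}V_j-V_k)$. Every voltage vector $V$ below has nonzero entries and $V_1=1$.

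\vspace{0.1in}\noindent\textbf{Branch flow model.}
The variable $x=(s,v,\ell,S)$ consists of injections $s_j=p_j+\ii q_j$, squared voltage magnitudes $v_j>0$, squared terminal currents $\ell_{jk}$ and terminal powers $S_{jk}$. In terms of $W_{jk}:=\alpha_{jk}^*v_j-z_e^*S_{jk}$, the linear equations of the model in \cite{ZL} read
\begin{subequations}\label{eq:bfm}
\begin{align}
s_j&=\sum_{k:j\sim k}S_{jk},\qquad S_{jk}=y_e^*(\alpha_{jk}^*v_j-W_{jk}),\\
\ell_{jk}&=|y_e|^2\big(|\alpha_{jk}|^2v_j+v_k-2\re(\alpha_{jk}W_{jk})\big),\\
W_{kj}&=W_{jk}^*,\qquad v_1=1.
\end{align}
\end{subequations}
They give $|z_e|^2(v_j\ell_{jk}-|S_{jk}|^2)=v_jv_k-|W_{jk}|^2$. The usual cone $|S_{jk}|^2\le v_j\ell_{jk}$ is therefore
\begin{equation}\label{eq:line}
|W_{jk}|^2\le v_jv_k.
\end{equation}
Let $\mathbb X_{\rm soc}$ be the set defined by \eqref{eq:bfm} and \eqref{eq:line}. Let $x(V)$ be the solution of \eqref{eq:bfm} with $v_j=|V_j|^2$ and $W_{jk}=V_jV_k^*$. The points $x(V)$ form the set $\mathbb X$ of power flow solutions.

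\vspace{0.1in}\noindent\textbf{OPF and exact relaxation.}
Given a cost $f$ that depends only on $(s,v,\ell)$, the OPF problem is
\begin{subequations}\label{eq:opf}
\begin{align}
\min_{x\in\mathbb X}\quad& f(x)\\
\text{s.t.}\quad&\underline s\le s\le\overline s,\quad \underline v\le v\le\overline v,\quad \ell\le\overline\ell.\label{eq:limits}
\end{align}
\end{subequations}
We assume that it is feasible and that $0<\underline v\le\overline v<\infty$. The other limits may be infinite. A relaxation replaces $\mathbb X$ by a larger set, and it is \emph{exact} if all its optimal solutions lie in $\mathbb X$.

Theorem 2 of \cite{ZL} states that $\mathbb X_{\rm soc}$ gives an exact relaxation if $G$ is a tree and the following hold.
\begin{itemize}
\item[C0] $f$ increases strictly with $\ell$ and is nondecreasing in $s$.
\item[C1] No injection has a finite lower bound.
\item[C2] $\re\alpha_{jk}>0$ in both directions of every line.
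\end{itemize}

\section{Branch flow model with cycle cones}

Let $\cT$ be a set of ordered triples $(o,j,k)$ of distinct buses with $j\sim k$. For each pair of buses in a triple that is not a line, introduce an auxiliary variable, such as $W_{oj}=W_{jo}^*$, subject to \eqref{eq:line}. For $(o,j,k)\in\cT$ and $\gamma$ in a finite set $\Gamma$, impose the \emph{cycle cone}
\begin{equation}\label{eq:cone}
|W_{oj}-\gamma W_{kj}|^2\le v_j\big(v_o+|\gamma|^2v_k-2\re(\gamma^*W_{ok})\big).
\end{equation}
This is the rotated second-order cone used in \cite{KKY,GF}. At a power flow solution both sides equal $|V_j|^2|V_o-\gamma V_k|^2$.

We take $\Gamma$ to be a grid in logarithmic polar coordinates. Given parameters $\varepsilon\in(0,\pi/2]$ and $B\ge1$, put
\[
m:=\Big\lceil\frac{32}{\varepsilon}\Big\rceil,\quad h:=\frac{2\pi}{m},\quad
\varrho:=2\sqrt{\frac{\max_j\overline v_j}{\min_j\underline v_j}},
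\]
and let $\Gamma$ consist of the numbers $\exp(h(n+\ii n'))$ with integers $|n|\le\lceil\ln(\varrho B)/h\rceil$ and $0\le n'<m$. Thus $|\Gamma|=O(\varepsilon^{-2}\log(\varrho B))$.

Let $\XT$ be the set of $x\in\mathbb X_{\rm soc}$ for which such auxiliary variables exist. It is convex and contains $\mathbb X$. The proposed SOCP relaxation is
\begin{equation}\label{eq:socp}
\min_{x\in\XT}\ f(x)\quad\text{s.t.}\quad\eqref{eq:limits}.
\end{equation}

We use two kinds of sets $\cT$. The first is the set $\cT_1$ of all triples $(1,j,k)$, which has at most $2L$ elements. (Semidefinite constraints on these triples appear in \cite{BAL}.) For the second, say that $\cT$ \emph{covers the cycles} if each cycle has a bus $o$ such that $(o,j,k),(o,k,j)\in\cT$ for all its lines $j\sim k$ not incident to $o$.

\begin{remark}\label{rem:size}
To cover the cycles, pick a bus $o$, add all triples $(o,j,k)$ within its connected component, delete $o$, and repeat until no cycle remains. Each cycle is covered by its first deleted bus. If no line is used in more than $D$ steps, then $|\cT|\le2DL$. Deleting only buses on cycles gives $D\le L-N+1$. Deleting balanced separators gives $D=O(w\log N)$ for treewidth $w$, and $D=O(\sqrt N)$ for planar networks \cite{LT}. For a tree, $\cT=\emptyset$ and $\XT=\mathbb X_{\rm soc}$.
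\qed
\end{remark}

To compare $x\in\XT$ with a power flow solution $x(V)$, fix the auxiliary variables of $x$, write $W_{jj}:=v_j$, and define
\begin{gather*}
X_{jk}:=\frac{W_{jk}}{V_jV_k^*},\qquad Z_{jk}:=\frac{X_{jj}+X_{kk}}2-X_{jk},\\
T_{ojk}:=Z_{oj}+Z_{jk}-Z_{ok}.
\end{gather*}
By \eqref{eq:line}, $\re Z_{jk}\ge0$, with equality only if $X_{jj}=X_{kk}=X_{jk}$. Since $X_{11}=1$ and $G$ is connected,
\begin{equation}\label{eq:rigid}
\re Z_{jk}=0\text{ on all lines}\quad\Longrightarrow\quad x=x(V).
\end{equation}
Call $V$ \emph{admissible} if $|V_j|\le\varrho|V_k|$ for all $j,k$. The grid $\Gamma$ enforces an approximate Cauchy--Schwarz inequality at all admissible $V$ simultaneously.

\begin{lemma}\label{lem:cs}
Let $K:=\sqrt{1+\varepsilon^2/(4\pi^2)}\le1.031$. If $x\in\XT$, $V$ is admissible, $(o,j,k)\in\cT$ and $1/B\le t\le B$, then
\[
|T_{ojk}|\le K\big(t\re Z_{oj}+t^{-1}\re Z_{jk}\big).
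\]
\end{lemma}
\begin{proof}
Write \eqref{eq:cone} as $|w|^2\le v_jq$. Then $q-2\re(\beta^*w)+|\beta|^2v_j\ge0$ for all $\beta\in\mathbb C$. Put $\zeta:=\gamma V_k/V_o$ and $\beta:=(1-\zeta)V_o/V_j$. Expanding, dividing by $2|V_o|^2$, and using $T_{ojk}=X_{jj}+X_{ok}-X_{oj}-X_{jk}$, we get
\begin{equation}\label{eq:zeta}
\re(\zeta^*T_{ojk})\le\re Z_{oj}+|\zeta|^2\re Z_{jk}.
\end{equation}
For each available modulus $|\zeta|$, some available argument is within $h/2$ of $\angle T_{ojk}$. Hence $|T_{ojk}|\cos(h/2)\le H(\ln|\zeta|)$, where $H(u):=e^{-u}\re Z_{oj}+e^u\re Z_{jk}\ge0$.

By admissibility, $u:=-\ln t$ lies between consecutive available values $u_0$ and $u_1=u_0+h$ of $\ln|\zeta|$. Since $H''=H$,
\begin{align*}
H(u)&=\frac{H(u_0)\sinh(u_1-u)+H(u_1)\sinh(u-u_0)}{\sinh h}\\
&\ge\frac{\min\{H(u_0),H(u_1)\}}{\cosh(h/2)}.
\end{align*}
Finally, $h/2\le\pi\varepsilon/32<0.155$ gives
\[
\frac{\cosh^2(h/2)}{\cos^2(h/2)}\le1+2.1(h/2)^2\le K^2.\qedhere
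\]
\end{proof}

The error in Lemma~\ref{lem:cs} multiplies quantities that vanish at $x(V)$. This is why a finite grid can give exactness and not merely a small gap.

\section{Equivalence and exact SOCP relaxation}

The results of this section are proved in Section~\ref{sec:proofs}.

\subsection{Equivalence}

The model for general networks in \cite{ZL} has a nonconvex cycle condition. The convex constraints \eqref{eq:cone} can take its place.

\begin{theorem}\label{thm:equiv}
If $\cT\supseteq\cT_1$, then
\[
\mathbb X=\{x\in\XT:\ v_j\ell_{jk}=|S_{jk}|^2\text{ on all lines}\}.
\]
\end{theorem}

A three-bus version, in which the additional cones are also required to be tight, is in \cite{GF}.

\subsection{Exact relaxation without injection lower bounds}

For each line let
\begin{align*}
\sigma_e&:=\max\{|\angle\alpha_{jk}|,|\angle\alpha_{kj}|\},\\
\omega_e&:=\max\{\phi_e,\ \pi/2-\phi_e,\ \sigma_e\}.
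\end{align*}
Let $\Omega$ be the maximum of $\sigma_e+\sum_{e'\in C\setminus\{e\}}\omega_{e'}$ over all cycles $C$ and lines $e\in C$, with $\Omega:=0$ for a tree. We add one condition.
\begin{itemize}
\item[C3] $\Omega<\pi$.
\end{itemize}

\begin{theorem}\label{thm:main}
Suppose C0--C3 hold. If $\cT$ covers the cycles, $\varepsilon\le\pi-\Omega$ and $B\ge7N/\varepsilon$, then every optimal solution of \eqref{eq:socp} lies in $\mathbb X$ and is globally optimal for \eqref{eq:opf}.
\end{theorem}

For a tree and $\cT=\emptyset$ this is Theorem 2 of \cite{ZL}.

\begin{remark}
C3 involves neither the cost nor the limits. For small shunts it holds if all cycles are triangles whose lines have positive resistance and reactance. It also holds, for small shunts, if all cycles have at most four lines and $\pi/6<\phi_e<\pi/3$. Cycles may share lines. Since $\omega_e\ge\pi/4$, C3 excludes longer cycles.
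\qed
\end{remark}

The threshold $\pi$ in C3 cannot be raised, even by replacing $\XT$ with the convex hull of $\mathbb X$.

\begin{proposition}\label{prop:sharp}
Let $G$ be a single cycle with $\omega_e=\phi_e<\pi/2$ on all lines and $\Omega>\pi$. There are a linear cost and limits satisfying C0 and C1 for which every convex set containing $\mathbb X$ gives either a value below that of \eqref{eq:opf} or an optimal solution outside $\mathbb X$.
\end{proposition}

\subsection{Exact relaxation with injection lower bounds}

We now allow any topology and drop C0--C3. In particular, loads may be fixed.
\begin{itemize}
\item[C4] $f=p_1+g(s_2,\dots,s_N)$ with $g$ convex and continuously differentiable. The injection $s_1$ has no limits, the other injections have finite limits, and $\sigma_e\le\pi/3$ on all lines.
\end{itemize}
This includes loss minimization. Put $\|d\|^2:=\sum_e|y_e||d_j-d_k|^2$, and let $R$ be the least constant such that
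\begin{equation}\label{eq:R}
\max_j|d_j|^2\le R\|d\|^2\quad\text{whenever }d_1=0.
\end{equation}
It is the largest effective resistance between bus 1 and another bus when each line is a resistor $|z_e|$. Let $\chi:=(\max\phi_e-\min\phi_e)/2$ and $\tilde R:=R/\cos\chi\le\sqrt2R$. We measure the loading by
\[
\xi:=\tilde R\Big(\sum_{j\ne1}\ \max_{\underline s_j\le s_j\le\overline s_j}|s_j|+\sum_{(j,k)}|y^m_{jk}|\Big).
\]

Next take any feasible point $x^0=x(V^0)$ with $\max_j|V^0_j-1|\le1/6$ and positive margins
\[
\check v_j:=\min\{\overline v_j-v^0_j,\ v^0_j-\underline v_j\},\qquad\check\ell_{jk}:=\overline\ell_{jk}-\ell^0_{jk}.
\]
Here and in $\nu$ below, only the voltage limits at buses $j\ne1$ and the finite current limits are considered. Take $\Delta>0$ such that $f\ge f(x^0)-\Delta$ on the feasible set of \eqref{eq:socp}; the relaxation $\mathbb X_{\rm soc}$ provides such a number. With $n_{jk}:=\sqrt{|y_e|/R}+|y^m_{jk}|$, define
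\[
\nu:=\tilde R\Delta\,\max\Big\{\max_j\frac1{\check v_j},\ \max_{(j,k)}\frac{n_{jk}\overline\ell_{jk}^{\,1/2}}{\check\ell_{jk}}\Big\}.
\]
\begin{itemize}
\item[C5] For some such $x^0$ and $\Delta$, $\ \xi+3\nu\le c/10$, where $c:=\min_e\cos\phi_e$.
\end{itemize}
Write $z_\Sigma:=\sum_e|z_e|$ and $y_\Sigma:=\sum_e|y_e|$.

\begin{theorem}\label{thm:fixed}
Suppose C4 and C5 hold. If $\cT\supseteq\cT_1$ and $B\ge101\sqrt{z_\Sigma y_\Sigma}$, then \eqref{eq:socp} has a unique optimal solution $x$. It lies in $\mathbb X$ and is globally optimal for \eqref{eq:opf}.
\end{theorem}

With $\cT=\cT_1$ and $\varepsilon=\pi/2$, this requires only $O(L\log(\varrho z_\Sigma y_\Sigma))$ cones on any graph.

\begin{remark}
The margins in C5 are those of $x^0$, so voltage and current limits may bind at the optimum. For loss minimization without shunts, any positive $\Delta\ge f(x^0)$ can be used. If the injections, voltage margins and current ratings are scaled by $\tau$, and the margins $\check\ell$ by $\tau^2$, then $\Delta$ can be taken of order $\tau^2$, and both $\xi$ and $\nu$ are of order $\tau$.
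\qed
\end{remark}

When neither set of a priori conditions applies, exactness can still be deduced from multipliers. For $\lambda_j\in\mathbb C$ and real $\mu_j,\kappa_{jk}$, define
\begin{align}
\Lambda(x)&:=\sum_j\big(\re(\lambda_j^*s_j)+\mu_jv_j\big)+\sum_{(j,k)}\kappa_{jk}\ell_{jk},\nonumber\\
a_{jk}&:=\lambda_j^*y_e^*+\lambda_ky_e+2|y_e|^2(\kappa_{jk}\alpha_{jk}+\kappa_{kj}\alpha_{kj}^*),\label{eq:a}
\end{align}
and, given $V$, let $b_{jk}:=a_{jk}V_jV_k^*=b_{kj}^*$. Call $V$ \emph{stationary} if it is a critical point of $\Lambda(x(V))$ in $V_2,\dots,V_N$. A feasible $x(V)$ is a \emph{KKT point} if $V$ is stationary for some $(\lambda,\mu,\kappa)$ that equals $\nabla f$ plus an element of the normal cone of the box \eqref{eq:limits} at $x(V)$.

\begin{theorem}\label{thm:kkt}
Let $f$ be convex and differentiable, let $\cT$ cover the cycles, and let $B\ge7N/\varepsilon$. Suppose $x(V)$ is a KKT point with no $b_{jk}$ in $(-\infty,0]$ and with $\sum_{e\in C}|\angle b_{jk}|\le\pi-\varepsilon$ on every cycle $C$. Then $x(V)$ is the unique optimal solution of \eqref{eq:socp} and of \eqref{eq:opf}.
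\end{theorem}

If $\kappa=0$, the line is lossy and $\lambda_j=\lambda_k$ is a positive real number, then $\angle b_{jk}$ is the voltage angle across the line. The hypothesis thus limits the combined variation of angles and prices around each cycle.

\section{Conclusion}

Finitely many second-order cones, chosen in advance, can replace the cycle condition of the branch flow model with line shunts (Theorem~\ref{thm:equiv}). The resulting relaxation is exact under the hypotheses known for radial networks whenever $\Omega<\pi$ (Theorem~\ref{thm:main}), and this threshold is sharp. It is also exact on any topology with two-sided limits, under a loading condition (Theorem~\ref{thm:fixed}) or a condition on multipliers (Theorem~\ref{thm:kkt}).

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Three lemmas}

The first lemma is the standard ground state substitution for a quadratic form, written in lifted variables.

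\begin{lemma}\label{lem:id}
Let $x\in\XT$. If $V$ is stationary, or if $|V_j|^2=v_j$ for all $j$, then
\[
\Lambda(x)-\Lambda(x(V))=\sum_e\re(b_{jk}Z_{jk}).
\]
If $V$ is stationary, $\im b$ is a circulation.
\end{lemma}
\begin{proof}
By \eqref{eq:bfm}, $\Lambda(x)=\sum_jD_jv_j-\sum_e\re(a_{jk}W_{jk})$ for real constants $D_j$. With $D_j':=D_j|V_j|^2-\frac12\sum_{k:j\sim k}\re b_{jk}$, this becomes
\[
\Lambda(x)=\sum_jD_j'X_{jj}+\sum_e\re(b_{jk}Z_{jk}).
\]
The derivatives of $\Lambda(x(V))$ in $\ln|V_j|$ and $\angle V_j$ are $2D_j'$ and $\sum_k\im b_{jk}$. Under either hypothesis, therefore, every bus has $D_j'=0$ or $X_{jj}=1$, and the identity follows. Stationarity makes $\im b$ balanced at all $j\ne1$, and hence at bus 1 by summation.
\end{proof}

The next lemma rests on an inequality for cycles, \eqref{eq:cycle} below, which is related to the Wolstenholme--Lenhard inequality for polygons \cite{Len}. We must derive it from the cycle cones alone.

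\begin{lemma}\label{lem:cycle}
Let $\cT$ cover the cycles, $B\ge7N/\varepsilon$, $x\in\XT$, and let $V$ be admissible. Suppose that $b_{jk}=|b_{jk}|e^{\ii\eta_{jk}}\ne0$ with $\eta_{jk}=-\eta_{kj}\in(-\pi,\pi)$, that $\im b$ is a circulation, and that $\sum_C\eta_{jk}\le\pi-\varepsilon$ on every directed cycle $C$ along which all $\eta_{jk}>0$. Then
\[
\sum_e\re(b_{jk}Z_{jk})\ge\sin\Big(\frac{\varepsilon}{4N}\Big)\sum_e|b_{jk}|\re Z_{jk}.
\]
\end{lemma}
\begin{proof}
For $0<A<\pi$ let
\[
\Phi(A,Z):=\re\big((\cot A+\ii)Z\big)=\cot A\,\re Z-\im Z.
\]
Take a directed cycle $o=j_0,j_1,\dots,j_n=o$ with positive angles $\eta_1,\dots,\eta_n$, starting at the bus that covers it. Write $Z_i:=Z_{j_{i-1}j_i}$ and put
\[
\eta_i':=\eta_i+\frac{\varepsilon}{4N},\quad\tau:=\frac{\varepsilon}{4\pi},\quad A_i:=(1+\tau)\sum_{l\le i}\eta_l'.
\]
Then $A_n\le\pi-\varepsilon/2$. We claim that
\begin{equation}\label{eq:ind}
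\Phi(A_i,Z_{oj_i})\le\sum_{l\le i}\Phi(\eta_l',Z_l),\qquad1\le i\le n-1.
\end{equation}
For $i=1$ this holds because $\cot$ decreases. For $i\ge2$ abbreviate $j=j_{i-1}$, $k=j_i$, $A=A_{i-1}$, $A'=A_i$ and $\eta=\eta_i'$, so that $A'=A+\eta+\tau\eta$. Concavity of the sine gives $\sin(\tau\eta)\ge\tau\sin\eta$ and
\[
\sin A'\ge\min\{\sin A,\sin(\varepsilon/2)\}\ge(\varepsilon/\pi)\sin A.
\]
Consequently
\begin{align*}
\sin(A'-A)\sin(A'-\eta)&=\sin A\sin\eta+\sin(\tau\eta)\sin A'\\
&\ge K^2\sin A\sin\eta.
\end{align*}
Choose $t:=\sin(A'-A)/(K\sin A)$. Both sines in this quotient lie in $[\varepsilon/(2\pi N),1]$, so $1/B\le t\le B$. Moreover
\[
\frac{Kt}{\sin A'}=\cot A-\cot A',\qquad\frac{K}{t\sin A'}\le\cot\eta-\cot A'.
\]
Since $|\cot A'+\ii|=1/\sin A'$, Lemma~\ref{lem:cs} yields
\begin{align*}
\Phi(A',Z_{ok})&\le\Phi(A',Z_{oj})+\Phi(A',Z_{jk})+\frac{|T_{ojk}|}{\sin A'}\\
&\le\Phi(A,Z_{oj})+\Phi(\eta,Z_{jk}).
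\end{align*}
This proves \eqref{eq:ind} by induction.

Now $Z_{oj_{n-1}}=Z_n^*$ and $A_{n-1}+\eta_n'<\pi$, so
\begin{equation}\label{eq:cycle}
\sum_{i=1}^n\Phi(\eta_i',Z_i)\ge(\cot A_{n-1}+\cot\eta_n')\re Z_n\ge0.
\end{equation}
As $\cot\eta_i-\cot\eta_i'\ge\sin(\varepsilon/(4N))/\sin\eta_i$, it follows that
\begin{equation}\label{eq:strict}
\sum_i\Phi(\eta_i,Z_i)\ge\sin\Big(\frac{\varepsilon}{4N}\Big)\sum_i\frac{\re Z_i}{\sin\eta_i}.
\end{equation}

Orient all lines so that $\eta_{jk}\ge0$. The circulation $\im b$ is then a nonnegative combination of directed cycles with positive angles. Sum \eqref{eq:strict} with the same coefficients, and use $\re(b_{jk}Z_{jk})=\im b_{jk}\,\Phi(\eta_{jk},Z_{jk})$. This gives the asserted bound for the sum over lines with $\eta_{jk}>0$. Every other line contributes $|b_{jk}|\re Z_{jk}$.
\end{proof}

The last lemma needs only the triples at the slack bus.

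\begin{lemma}\label{lem:energy}
Let $\cT\supseteq\cT_1$, $B\ge101\sqrt{z_\Sigma y_\Sigma}$, $x\in\XT$, and let $V$ be admissible. Put $E:=\sum_e|y_e|\re Z_{jk}$. Every circulation $J$ satisfies
\[
\Big|\sum_eJ_{jk}\im Z_{jk}\Big|\le2.2\,E\,\Big(R\sum_e\frac{J_{jk}^2}{|y_e|}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
If $E=0$, use \eqref{eq:rigid}. Otherwise write $u_j:=\re Z_{1j}$ and $u_e:=\re Z_{jk}$, and set
\[
M:=\max\{\max_ju_j,\ z_\Sigma E\},\qquad\delta:=M/(B^2-1).
\]
All $u_j+\delta$ and $u_e+\delta$ lie in $[\delta,B^2\delta]$. Lemma~\ref{lem:cs} with $t^2=(u_e+\delta)/(u_j+\delta)$ gives
\begin{equation}\label{eq:T}
|T_{1jk}|\le2K\sqrt{(u_j+\delta)(u_e+\delta)},\qquad k\ne1;
\end{equation}
the case $j=1$ is included because $T_{11k}=0$. From $u_k\le u_j+u_e+|T_{1jk}|$ we get
\[
\sqrt{u_k+\delta}\le\sqrt{u_j+\delta}+K\sqrt{u_e+\delta}.
\]
This also holds for $k=1$, as $u_1=0$. Apply \eqref{eq:R} to $d_j=\sqrt{u_j+\delta}-\sqrt\delta$. Since $1/y_\Sigma\le R\le z_\Sigma$,
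\begin{equation}\label{eq:u}
\sqrt{u_j+\delta}\le\sqrt{R\delta y_\Sigma}+K\sqrt{R(E+\delta y_\Sigma)}.
\end{equation}
The bound on $B$ gives $\delta y_\Sigma\le10^{-4}M/z_\Sigma$. So \eqref{eq:u} implies $u_j\le5z_\Sigma E+5\cdot10^{-4}M$, whence $M\le6z_\Sigma E$ and $\delta y_\Sigma\le6\cdot10^{-4}E$. Inserting this in \eqref{eq:u} gives $\sqrt{u_j+\delta}\le1.06\sqrt{RE}$.

Orient the lines so that none points into bus 1. Because $J$ is a circulation, $\sum_eJ_{jk}(Z_{1j}-Z_{1k})=0$. Hence $\sum_eJ_{jk}\im Z_{jk}=\sum_eJ_{jk}\im T_{1jk}$. By \eqref{eq:T} and the Cauchy--Schwarz inequality, its magnitude is at most
\[
2.12K\sqrt{RE}\,\sqrt{E+\delta y_\Sigma}\,\Big(\sum_eJ_{jk}^2/|y_e|\Big)^{1/2},
\]
and $2.12K\sqrt{1.0006}<2.2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv}}

\begin{proof}
Every $x(V)$ belongs to the set on the right. Conversely let $x\in\XT$ satisfy \eqref{eq:line} with equality on all lines, and put $V_j:=W_{j1}$. Since $G$ is connected, it suffices to show that $|V_j|^2=v_j$ and $j\sim k$ imply $|V_k|^2=v_k$ and $W_{jk}=V_jV_k^*$.

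This is immediate if $1\in\{j,k\}$. Otherwise compare $x$ on the buses $1,j,k$ with the voltages $1$, $V_j$, $W_{kj}/V_j^*$. Then $X_{kk}=1$ and $Z_{1j}=Z_{jk}=0$. Inequality \eqref{eq:zeta}, which does not use admissibility, gives $\re(\zeta^*T_{1jk})\le0$ in $m\ge3$ equally spaced directions. Thus $T_{1jk}=0$ and $Z_{1k}=0$. This says $V_k=W_{kj}/V_j^*$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\hat x$ be optimal for \eqref{eq:socp}, and let $\mathbb Y:=\{x\in\XT:v=\hat v\}$, a compact convex set. In the first two steps fix any $\lambda\ge0$, $\mu=0$, and $\kappa$ with all entries at least $\delta>0$.

\emph{Step 1: the phases of $a$.}
Write $\lambda_j=|\lambda_j|e^{\ii\vartheta_j}$ with $0\le\vartheta_j\le\pi/2$. The four terms of \eqref{eq:a} have arguments $\phi_e-\vartheta_j$, $\vartheta_k-\phi_e$, $\angle\alpha_{jk}$ and $-\angle\alpha_{kj}$, all in $[-\omega_e,\omega_e]\subseteq[-\pi/2,\pi/2]$. By C2,
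\begin{equation}\label{eq:rea}
\re a_{jk}\ge2\delta|y_e|^2\re(\alpha_{jk}+\alpha_{kj})>0,
\end{equation}
so $\psi_{jk}:=\angle a_{jk}$ satisfies $|\psi_{jk}|\le\omega_e$. We show that
\begin{equation}\label{eq:flux}
\sum_C\psi_{jk}\le\Omega\quad\text{on every directed cycle }C.
\end{equation}

Let $j$ maximize $|\lambda_j|$ on $C$, with outgoing line $e=(j,k)$ and incoming line $e'=(i,j)$. Then $(\lambda_j^*y_e^*+\lambda_ky_e)/|y_e|$ equals
\begin{multline*}
(|\lambda_j|-|\lambda_k|)e^{\ii(\phi_e-\vartheta_j)}\\
+2|\lambda_k|\cos\Big(\phi_e-\frac{\vartheta_j+\vartheta_k}2\Big)e^{\ii(\vartheta_k-\vartheta_j)/2},
\end{multline*}
and both coefficients are nonnegative. This and the conjugate identity on $e'$ give
\begin{align*}
\psi_{jk}&\le\max\{\phi_e-\vartheta_j,\ \pi/4-\vartheta_j/2,\ \sigma_e\},\\
\psi_{ij}&\le\max\{\vartheta_j-\phi_{e'},\ \vartheta_j/2,\ \sigma_{e'}\}.
\end{align*}
The sum of the right sides is convex in $\vartheta_j$. It is at most $\omega_e+\sigma_{e'}$ at $\vartheta_j=0$ and at most $\sigma_e+\omega_{e'}$ at $\vartheta_j=\pi/2$. Bounding the other phases by their $\omega$ proves \eqref{eq:flux}.

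\emph{Step 2: minimizing $\Lambda$ over $\mathbb Y$.}
Let $w_e:=|a_{jk}|\sqrt{\hat v_j\hat v_k}$. Let $F$ be an even function with $F'(\eta)=\sin(\min\{\eta,\pi-\varepsilon\})$ for $\eta\ge0$. It grows linearly, so $\sum_ew_eF(\theta_j-\theta_k+\psi_{jk})$ has a minimizer $\theta\in\mathbb R^N$ with $\theta_1=0$.

Put $\eta_{jk}:=\theta_j-\theta_k+\psi_{jk}$. Then $w_eF'(\eta_{jk})$ is a circulation with the sign of $\eta_{jk}$. Every line with $\eta_{jk}>0$ therefore lies on a directed cycle with positive angles. On any directed cycle $\sum\eta=\sum\psi\le\pi-\varepsilon$. Hence $|\eta_{jk}|\le\pi-\varepsilon$ and $F'(\eta_{jk})=\sin\eta_{jk}$ on all lines.

The vector $V_j:=\sqrt{\hat v_j}e^{\ii\theta_j}$ is admissible, and $b_{jk}=w_ee^{\ii\eta_{jk}}$ satisfies the hypotheses of Lemma~\ref{lem:cycle}. With Lemma~\ref{lem:id} and \eqref{eq:rea} we obtain
\begin{equation}\label{eq:growth}
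\Lambda(x)-\Lambda(x(V))\ge c_0\delta\sum_e\re Z_{jk},\qquad x\in\mathbb Y,
\end{equation}
where $c_0>0$ does not depend on $\lambda,\kappa,\delta$. By \eqref{eq:rigid}, $x(V)$ is the only minimizer of $\Lambda$ on $\mathbb Y$.

\emph{Step 3: a power flow solution that dominates $\hat x$.}
Let $P(x):=|(s-\hat s)^+|^2+|(\ell-\hat\ell)^+|^2$, with Euclidean norms. For $\delta>0$ let $x^\delta$ minimize $P(x)/2+\delta\sum_{(j,k)}\ell_{jk}$ on $\mathbb Y$. By first-order optimality it also minimizes $\Lambda$ on $\mathbb Y$ for
\[
\lambda=(s^\delta-\hat s)^+,\qquad\mu=0,\qquad\kappa=(\ell^\delta-\hat\ell)^++\delta.
\]
Step 2 gives $x^\delta=x(V^\delta)$. For $x=\hat x$, \eqref{eq:growth} reads
\[
P(x^\delta)+c_0\delta\sum_e\re Z^\delta_{jk}\le\delta\sum_{(j,k)}(\hat\ell_{jk}-\ell^\delta_{jk}),
\]
where $Z^\delta$ compares $\hat x$ with $V^\delta$. Let $\delta\to0$ along a sequence on which $V^\delta\to V$, and put $x=x(V)$. Then $P(x)=0$, so $s\le\hat s$ and $\ell\le\hat\ell$. Dividing by $\delta$ before taking the limit also gives
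\[
c_0\sum_e\re Z_{jk}\le\sum_{(j,k)}(\hat\ell_{jk}-\ell_{jk}),
\]
where $Z$ compares $\hat x$ with $V$. By C1 the point $x$ is feasible. By C0 and the optimality of $\hat x$, $\ell=\hat\ell$. Hence $\hat x=x(V)$ by \eqref{eq:rigid}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Note that $\sigma_e<\pi/2$ on all lines. Let $e$ attain $\Omega$. List the buses cyclically as $j_1,\dots,j_N$ with $e=(j_N,j_1)$, in a direction for which one of the two $\kappa$-terms of $a_{j_Nj_1}$ has argument $\sigma_e$. Give that entry of $\kappa$ the value 1, give all others the value $\tau^{N+1}$, and let $\lambda_{j_i}=\tau^i$. As $\tau\to0$, the sum of $\angle a_{jk}$ around the cycle tends to $\Omega$. For $\lambda_j\equiv1$ and $\kappa\to0$ it tends to 0. By continuity it equals $\pi$ for some $\lambda\ge0$ and $\kappa>0$. Take $f=\Lambda$ with these values and $\mu=0$.

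Impose only the limits $\underline v=\overline v=v$. Choose $v$ so that the two lines at some bus have equal weights $w_e=|a_{jk}|\sqrt{v_jv_k}$ and no line has smaller weight. To do so, adjust the voltages of its two neighbors, make its own voltage small, and rescale to $v_1=1$. OPF then maximizes $\sum_ew_e\cos\eta_e$ over angles modulo $2\pi$ with $\sum_e\eta_e\equiv\pi$.

Suppose the maximizer were unique. The symmetry $\eta\mapsto-\eta$ would force all $\eta_e\in\{0,\pi\}$, and the two light lines would have equal angles. Some other line would then have angle $\pi$. Adding $\pi$ to that angle and to the angle of one light line does not decrease the objective, a contradiction.

So OPF has two distinct optimal solutions. Their midpoint has the same cost and is feasible for every convex relaxation. It satisfies \eqref{eq:line} strictly on some line and is thus outside $\mathbb X$.
\end{proof}

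\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
\emph{Step 1: the power flow map.}
We use a fixed point argument of the kind in \cite{BZ,Wang}. Let $(Yd)_j:=\sum_{k:j\sim k}y_e(d_j-d_k)$ and $y^m_j:=\sum_{k:j\sim k}y^m_{jk}$. The $y_e$ lie in a sector of half-angle $\chi$, so
\begin{equation}\label{eq:coercive}
\Big|\sum_ey_e|d_j-d_k|^2\Big|\ge\cos\chi\,\|d\|^2.
\end{equation}
With \eqref{eq:R}, this shows that the system $d_1=0$, $(Yd)_j=\iota_j$ for $j\ne1$, has a unique solution, and that $\sqrt R\|d\|\le\tilde R\sum_j|\iota_j|$.

Given $s_2,\dots,s_N$ within their limits, map $V$ to $1+d$ with $\iota_j=(s_j/V_j)^*-y_j^mV_j$. The fixed points are the power flow solutions. On the set $\max_j|V_j-1|\le1/6$ we have $|V_j|^{\pm1}\le1.2$. Since $\xi\le0.1$, the map sends this set into its interior and is a contraction in the maximum norm, with factor $1.44\xi$. Its unique fixed point $V(s)$ there satisfies
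\[
\max_j|V_j-1|\le\delta_V:=\sqrt R\|V\|\le1.2\xi\le0.12,
\]
and in particular is admissible. By the implicit function theorem, $V(s)$ is smooth near the box of injections. It is a local diffeomorphism, because the injections are smooth functions of $V$. Also $V(s^0)=V^0$.

\emph{Step 2: bounded multipliers.}
Minimize $f(x(V(s)))+2\Delta t$ over $s_2,\dots,s_N$ within their limits and $t\ge0$, subject to
\[
\underline v_j-t\check v_j\le v_j\le\overline v_j+t\check v_j\ \ (j\ne1),\quad\ell_{jk}\le\overline\ell_{jk}+t\check\ell_{jk}.
\]
A minimizer exists by compactness. Denote it by $\hat x=x(V)$ and $t$. The point $(\hat x+tx^0)/(1+t)$ is feasible for \eqref{eq:socp}. Convexity of $f$ and the definition of $\Delta$ then give
\begin{equation}\label{eq:gap}
f(x^0)-f(\hat x)\le(1+t)\Delta.
\end{equation}
Comparison with $(x^0,0)$ gives $2\Delta t\le f(x^0)-f(\hat x)$. Hence $t\le1$ and $\hat\ell\le2\overline\ell$.

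Increasing $t$ strictly relaxes the voltage and current constraints, so they have multipliers $\mu^-,\mu^+,\kappa\ge0$. Optimality in $t$ gives
\begin{equation}\label{eq:mult}
\sum_{j\ne1}(\mu_j^++\mu_j^-)\check v_j+\sum_{(j,k)}\kappa_{jk}\check\ell_{jk}\le2\Delta,
\end{equation}
with equality if $t>0$. Absent constraints have multiplier zero and are omitted from this sum.

Put $\mu:=\mu^+-\mu^-$ and $\lambda_1:=1$. For $j\ne1$ let $-\lambda_j$ be the gradient in $(p_j,q_j)$, at $\hat s$, of $p_1+\mu^Tv+\kappa^T\ell$ evaluated along $x(V(s))$. Then $\Lambda(x(V(s)))$ is critical at $\hat s$, so $V$ is stationary. Optimality in $s$ and convexity of $g$ give $f(x)-f(\hat x)\ge\sum_j\re(\lambda_j^*(s_j-\hat s_j))$ whenever $s$ is within its limits. Equivalently,
\begin{multline}\label{eq:sub}
f(x)-f(\hat x)\ge\Lambda(x)-\Lambda(\hat x)\\
+\mu^T(\hat v-v)+\kappa^T(\hat\ell-\ell).
\end{multline}
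Since $|V_j|\le1.5$ and $|I_{jk}|\le1.5\,\overline\ell_{jk}^{\,1/2}$, \eqref{eq:mult} implies
\[
\rho:=2\tilde R\Big(\sum_j|\mu_jV_j|+\sum_{(j,k)}\kappa_{jk}n_{jk}|I_{jk}|\Big)\le6\nu.
\]
By C5, $2\xi+\rho\le c/5$.

\emph{Step 3: estimates for $b$.}
Let $U_j:=\lambda_jV_j^*$, $\delta_U:=\sqrt R\|U\|$ and $I_j:=(\hat s_j/V_j)^*$. The derivative of $\Lambda(x(V))$ in a direction $d$ with $d_1=0$ is the real part of
\begin{multline*}
\sum_ey_e(U_j-U_k)(d_j-d_k)\\
+\sum_j(\lambda_j^*I_j^*+y_j^mU_j+2\mu_jV_j^*)d_j\\
+2\sum_{(j,k)}\kappa_{jk}I_{jk}^*\big(y_e(d_j-d_k)+y^m_{jk}d_j\big).
\end{multline*}
This expression is complex linear in $d$, so stationarity makes it vanish. Take $d=(U-1)^*$. Then $|d_j|\le\delta_U$, the last bracket has magnitude at most $n_{jk}\delta_U$, and $|\lambda_jI_j|\le1.44|U_j||\hat s_j|$. By \eqref{eq:coercive},
\[
\delta_U\le1.44\xi(1+\delta_U)+\rho,\quad\text{so}\quad\delta_U\le1.7\xi+1.2\rho.
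\]
It follows that $\delta_U+\delta_V\le0.29c$, $\delta_U\delta_V\le0.022c$, and $|U_jV_k-1|\le0.32c$ for all $j,k$.

Split $b_{jk}=b'_{jk}+b''_{jk}$, where
\[
b'_{jk}:=(y_eU_jV_k)^*+y_eU_kV_j
\]
and $b''_{jk}$ collects the $\kappa$-terms. We have $\re b''_{jk}\ge0$, because $\sigma_e\le\pi/3$ and $|\angle(V_jV_k^*)|<\pi/6$. Therefore
\begin{equation}\label{eq:reb}
\re b_{jk}\ge2|y_e|(c-0.32c)=1.36c|y_e|.
\end{equation}
Next, $\im b'_{jk}=\im(y_e(U_kV_j-U_jV_k))$ and $\alpha_{jk}V_jV_k^*=|V_k|^2+z_eI_{jk}V_k^*$. Hence
\begin{align*}
|\im b'_{jk}|/|y_e|&\le(1+\delta_V)|U_j-U_k|\\
&\qquad+(1+\delta_U)|V_j-V_k|,\\
|\im b''_{jk}|/|y_e|&\le2.24\,(\kappa_{jk}|I_{jk}|+\kappa_{kj}|I_{kj}|).
\end{align*}
The triangle inequality and $\sqrt{R|y_e|}\le\tilde Rn_{jk}$ give
\begin{multline}\label{eq:imb}
\Big(R\sum_e\frac{(\im b_{jk})^2}{|y_e|}\Big)^{1/2}\\
\le\delta_U+\delta_V+2\delta_U\delta_V+1.12\rho\le0.56c.
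\end{multline}

\emph{Step 4: exactness.}
Apply Lemma~\ref{lem:id}, and Lemma~\ref{lem:energy} with $J=\im b$. By \eqref{eq:reb} and \eqref{eq:imb}, every $x\in\XT$ satisfies
\begin{equation}\label{eq:final}
\Lambda(x)-\Lambda(\hat x)\ge(1.36-2.2\cdot0.56)cE\ge cE/10.
\end{equation}
If $t>0$, put $x=x^0$ in \eqref{eq:sub}. Complementary slackness, equality in \eqref{eq:mult}, and \eqref{eq:final} give $f(x^0)-f(\hat x)\ge2(1+t)\Delta$, contradicting \eqref{eq:gap}.

So $t=0$ and $\hat x$ is feasible for \eqref{eq:opf}. For any $x$ feasible for \eqref{eq:socp}, the last two terms of \eqref{eq:sub} are nonnegative by complementary slackness. Hence $f(x)-f(\hat x)\ge cE/10$. Here $c>0$ by C5, and $E>0$ unless $x=\hat x$ by \eqref{eq:rigid}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kkt}}

\begin{proof}
The vector $V$ is admissible because $x(V)$ is feasible. For any $x$ feasible for \eqref{eq:socp}, convexity of $f$ and the choice of $(\lambda,\mu,\kappa)$ give $f(x)-f(x(V))\ge\Lambda(x)-\Lambda(x(V))$. By Lemmas~\ref{lem:id} and~\ref{lem:cycle} and by \eqref{eq:rigid}, the right side is positive unless $x=x(V)$.
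\end{proof}

\begin{thebibliography}{99}

\bibitem{FL} M. Farivar and S. H. Low, ``Branch flow model: Relaxations and convexification, Parts I and II,'' \emph{IEEE Trans. Power Syst.}, vol. 28, no. 3, pp. 2554--2572, 2013.

\bibitem{ZL} F. Zhou and S. H. Low, ``A note on branch flow models with line shunts,'' \emph{IEEE Trans. Power Syst.}, vol. 36, no. 1, 2021; arXiv:2003.10083.

\bibitem{Low} S. H. Low, ``Convex relaxation of optimal power flow, Part II: Exactness,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, no. 2, 2014.

\bibitem{Gan} L. Gan, N. Li, U. Topcu, and S. H. Low, ``Exact convex relaxation of optimal power flow in radial networks,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 1, 2015.

\bibitem{Nick} M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, ``An exact convex formulation of the optimal power flow in radial distribution networks including transverse components,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 3, 2018.

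\bibitem{Dai} X. Dai, ``DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition,'' arXiv:2610.41220, 2026.

\bibitem{LJP} G. Larroux, M. Jacobs, and M. Paolone, ``On the tightness of the second-order cone relaxation of the optimal power flow with angles recovery in meshed networks,'' arXiv:2602.16866, 2026.

\bibitem{MSL} R. Madani, S. Sojoudi, and J. Lavaei, ``Convex relaxation for optimal power flow problem: Mesh networks,'' \emph{IEEE Trans. Power Syst.}, vol. 30, no. 1, pp. 199--211, 2015.

\bibitem{Fawzi} H. Fawzi, ``On representing the positive semidefinite cone using the second-order cone,'' \emph{Math. Program.}, vol. 175, 2019.

\bibitem{KDS} B. Kocuk, S. S. Dey, and X. A. Sun, ``Strong SOCP relaxations for the optimal power flow problem,'' \emph{Oper. Res.}, vol. 64, no. 6, pp. 1177--1196, 2016.

\bibitem{GF} F. Geth and J. Foster, ``Improving optimal power flow relaxations using 3-cycle second-order cone constraints,'' arXiv:2104.06695, 2021.

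\bibitem{KKY} S. Kim, M. Kojima, and M. Yamashita, ``Second order cone programming relaxation of a positive semidefinite constraint,'' \emph{Optim. Methods Softw.}, vol. 18, no. 5, pp. 535--541, 2003.

\bibitem{BAL} C. Bingane, M. F. Anjos, and S. Le Digabel, ``Tight-and-cheap conic relaxation for the AC optimal power flow problem,'' \emph{IEEE Trans. Power Syst.}, vol. 33, no. 6, 2018.

\bibitem{LT} R. J. Lipton and R. E. Tarjan, ``A separator theorem for planar graphs,'' \emph{SIAM J. Appl. Math.}, vol. 36, no. 2, 1979.

\bibitem{Len} H.-C. Lenhard, ``Verallgemeinerung und Versch\"arfung der Erd\"os-Mordellschen Ungleichung f\"ur Polygone,'' \emph{Arch. Math.}, vol. 12, 1961.

\bibitem{BZ} S. Bolognani and S. Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' \emph{IEEE Trans. Power Syst.}, vol. 31, no. 1, 2016.

\bibitem{Wang} C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, ``Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks,'' arXiv:1602.08372, 2016.

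\end{thebibliography}

\end{document}
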